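# Near-minimax two-sample tests for histogram objects with sequentially allocated repeated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wearable devices produce one activity histogram per individual per day, and a study must decide how many individuals to recruit and how long to follow each one. Existing graph-based permutation tests require the same number of days for everyone. We determine what this restriction costs. We assume that the measurements lie in a bounded subset of a Hilbert space and are i.i.d. given the individual. We test whether the individual means have the same distribution in two groups, with arbitrary and possibly different within-individual variability. Suppose that these means lie on an unknown set of covering (Assouad) dimension at most $D$, a positive integer, and that $N$ individuals and $B$ measurements may be allocated sequentially. If the sample space contains a $D$-dimensional cube, the smallest detectable Wasserstein distance is, up to logarithmic factors,
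$$\max\{N^{-1/2},\ N^{-3/(2D)},\ (BN^2)^{-1/(2D+2)}\}.$$
An edge-count test attains this rate without knowing $D$ and controls the type I error in finite samples. We also obtain the rate of every unbalanced design fixed in advance. For histograms with three bins, detecting a distance $\varepsilon$ takes about $\varepsilon^{-4}$ measurements with equal numbers of days, $\varepsilon^{-16/5}$ with the best fixed unequal numbers, and $\varepsilon^{-2}$ with sequential allocation.

## 1. Introduction

Accelerometer studies follow each participant for several days and often summarize a day by the distribution of its activity intensities. This may be a full density, or the proportions of time in sedentary, light and moderate-to-vigorous activity. Individuals differ in their habitual distribution, and each individual fluctuates around that habit. Recruiting more individuals and recording more days therefore buy different kinds of information.

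Zhang, Merikangas, Li and Shou (2021) extended the edge-count tests of Friedman and Rafsky (1979) and Chen and Friedman (2017) to such data. Their aim was to detect group differences and to attribute them to between-individual or within-individual variation. Their permutation null requires equally many observations per individual, and they posed unequal numbers as an open problem. It also assumes that the groups agree in all respects, so it does not control the error of attributing a difference to one source. Zhang et al. (2025) later allowed unequal numbers in a test of Fréchet means, variances and within-individual variability.

We consider the question behind that open problem. How small a difference between two populations of histograms can be detected, and how should the measurements be divided among individuals to detect it?

If every individual were observed without noise in $D$ dimensions, a Wasserstein distance $\varepsilon$ could be detected from about $\max(\varepsilon^{-2},\varepsilon^{-2D/3})$ individuals, by a reduction to discrete two-sample testing (Do Ba et al., 2011; Chan et al., 2014). With noise, the closest work concerns scalar outcomes. For binomial mixtures with equal numbers of trials, Vinayak et al. (2019) studied estimation, and Kania, Wasserman and Balakrishnan (2025) studied goodness of fit. The preprint *Replication Counts* (2027) treats the numbers of trials as design variables in estimation. As described there, Dewasurendra (2026) determined how many batches are needed for nearly optimal goodness-of-fit testing under a total budget. Lee and Valiant (2021) and Wang et al. (2022) showed that sequential allocation helps in estimating certain functionals of a mixing distribution. The benefit of adaptation is thus known in related problems. To our knowledge, the two-sample rate in general dimension, with both individuals and measurements limited, is not.

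We find this rate up to logarithmic factors, for bounded, conditionally i.i.d. measurements whose individual means lie on a finite-dimensional set (Theorem 3.1). Our procedure selects a random individual as an anchor and follows each new individual only while the two remain similar. It then counts edges among those retained. The lower bound covers all sequential procedures and has no logarithmic loss. A transition occurs at $D=2$. Up to that dimension, comparing the entire distributions takes about $\varepsilon^{-2}$ measurements, as does comparing two means. Above it, the cost is $\varepsilon^{-2(D+1)/3}$.

Under the same assumptions we find the rate of every fixed design (Theorem 3.2). When only the total number of measurements is limited, sequential designs are polynomially better than all fixed designs, and the best fixed designs are polynomially better than all balanced ones. Both gaps are present in every dimension (Corollary 3.3).

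## 2. Non-parametric tests for unequal numbers of repeated measures based on a similarity graph

### 2.1 A between-individual null hypothesis

Let $\mathcal C$ be a closed convex subset of the unit ball of a separable Hilbert space. One example is the set of histograms with given bins. Another is the set of quantile functions of distributions on $[0,1]$, whose $L^2$ distance is the 2-Wasserstein distance.

Each individual $u$ has a latent distribution $P_u$ on $\mathcal C$. The $P_u$ are independent, and identically distributed within each of two groups. Given them, the measurements $X_{u1},X_{u2},\dots$ are all independent, with $X_{ut}\sim P_u$. This sampling model is assumed throughout.

Let $\theta_u=\int x\,dP_u(x)$, and let $\Pi_g$ be the distribution of $\theta_u$ in group $g$. We test
$$H_0:\Pi_1=\Pi_2 .$$
All other features of $P_u$ may differ between the groups under $H_0$. Alternatives are measured by the 1-Wasserstein distance
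$$W=\sup\Big\{\int f\,d(\Pi_1-\Pi_2): f\text{ is 1-Lipschitz}\Big\}.$$

A *sequential design* takes one measurement at a time, either on a new individual from a chosen group or on an individual already recruited. Its choices may be randomized and may depend on all earlier data. It uses at most $N$ individuals and $B$ measurements in total, where $2\le N\le B$. A *fixed design* specifies each individual's number of measurements in advance, with both groups nonempty. A fixed design is *balanced* if these numbers are equal and the groups have the same size.

### 2.2 Graph-based statistics

Fix a level $\alpha\in(0,1)$ and put
$$k=\lceil\log^2(8B/\alpha)\rceil,\qquad J=\lceil\log_2B\rceil,\qquad l_j=k^24^j .$$
We give each individual an address that becomes more precise as measurements accumulate.

1. Draw independent Gaussian projections $\gamma_1,\dots,\gamma_k$, common to all individuals. Here $\gamma_s(x)=\sum_iG_{si}x_i$, where the $x_i$ are orthonormal coordinates and the $G_{si}$ are i.i.d. standard normal.
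2. On a day $t\equiv s\pmod k$, replace $X_{ut}$ by an independently generated sign in $\{-1,1\}$ with mean $[\gamma_s(X_{ut})/k]$. The brackets denote truncation to $[-1,1]$.
3. For $j=1,\dots,J$, average the signs from the first $l_j$ days separately for each $s$. Record the cell containing the resulting vector in a cubic grid on $\mathbb R^k$ of side $kJ2^{-j}$. The $J$ grids have independent uniform shifts and are common to all individuals.

The *level-$j$ address* is the list of the first $j$ recorded cells. It requires $l_j$ measurements. The level-0 address is empty. Each day supplies just one sign, whose distribution is determined by its mean. Apart from a negligible truncation error, the distribution of an address therefore depends on $P_u$ only through $\theta_u$.

Consider $m$ individuals with level-$j$ addresses $Z_1,\dots,Z_m$ and labels $Y_1,\dots,Y_m$, where $Y=1$ for group 1 and $Y=-1$ for group 2. The similarity graph joins individuals with equal addresses. Partition the possible addresses into blocks, and take a separate *pilot sample* of $h\ge0$ individuals whose blocks are known. Define
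$$w(z)=\frac1{1+\#\{\text{pilot individuals in the block of }z\}},$$
$$R=\sum_{u<v}w(Z_u)I(Z_u=Z_v)Y_uY_v,\qquad V=\sum_{u<v}w(Z_u)^2I(Z_u=Z_v).$$
Thus $R$ is the weighted number of within-group edges minus that of between-group edges. The *edge-count test at level $\alpha_0$* rejects if $R>(V/\alpha_0)^{1/2}$.

Random projections and shifted grids are standard tools (Johnson and Lindenstrauss, 1984; Indyk and Thaper, 2003). The weights are a version of the flattening device of Diakonikolas and Kane (2016); see also Bhattacharya and Valiant (2015).

### 2.3 Tests for sequential and fixed designs

**The sequential test.** To *draw* an individual, toss a fair coin and recruit from the indicated group. A *round* with parameters $(i,j,m,h)$ proceeds as follows.

1. Draw an anchor and find its level-$i$ address $b$. If $i=0$, no anchor is needed.
2. Draw further individuals and read their addresses one level at a time. Release an individual as soon as its address disagrees with $b$. If it agrees through level $i$, retain the individual and continue to level $j$.
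3. Stop when $h+m$ individuals have been retained. Use the first $h$ as the pilot sample, with each level-$j$ address as its own block. Apply the edge-count test to the other $m$.

The test has one *component* for each $(i,j,m,h,r)$ with $0\le i\le j\le J$, $j\ge1$, and $m,h,r$ powers of two between 1 and $B$. Let $I_1\le(J+1)^5$ be the number of components. A component runs $r$ rounds on new individuals, each at level $\alpha/(2I_1r)$. It is halted before it exceeds $N/I_1$ individuals or $B/I_1$ measurements. We reject $H_0$ if any completed round rejects.

Retaining individuals near an anchor imitates the conditional sampling of Chakraborty et al. (2013) and Canonne, Ron and Servedio (2015), with the screening paid for in measurements. Trying all numbers and sizes of rounds is Levin's work investment strategy (Goldreich, 2017).

**The fixed-design test.** Here $B$ is the total number of measurements. Let $n_g(l)$ be the number of individuals in group $g$ with at least $l$ measurements, and put $n(l)=\min\{n_1(l),n_2(l)\}$.

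There is one component for each $(i,j,g,h)$ with $1\le i\le j\le J$, $g\in\{1,2\}$, and $h$ either zero or a power of two between 1 and $B$. Let $I_2$ be the number of components. Without looking at the measurements, a component makes the following selections.

1. Set aside $m=\lfloor n(l_j)/2\rfloor$ individuals with at least $l_j$ measurements from each group.
2. Toss $m$ fair coins, each time taking the next set-aside individual of the indicated group.
3. Take as the pilot sample $h$ individuals of group $g$ who have at least $l_i$ measurements and were not set aside. Skip the component if there are too few.

The blocks are the level-$i$ prefixes of the level-$j$ addresses. Apply the edge-count test at level $\alpha/(2I_2)$, and reject $H_0$ if any component rejects.

## 3. Minimax separation under sequential and fixed designs

Fix $\beta\in(0,1-\alpha)$ and $A,D\ge1$. We use two conditions.

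**Condition 1 (C1).** For all $0<y\le x$, every subset of $\Theta=\operatorname{supp}\Pi_1\cup\operatorname{supp}\Pi_2$ of diameter at most $x$ can be covered by at most $A(x/y)^D$ sets of diameter at most $y$.

**Condition 2 (C2).** $D$ is an integer, $\mathcal C$ contains a $D$-dimensional cube, and $A\ge(4D)^{D/2}$.

Condition C1 restricts only the individual means. It requires no density or smoothness, and neither test uses $\Theta$, $A$ or $D$. Condition C2 is needed only for lower bounds. It ensures that all distributions on the cube satisfy C1.

We write $\Lambda$ for a factor $C(\log 3B)^C$, where $C$ depends only on $D,A,\alpha,\beta$ and may change between occurrences. Constants $c>0$ in lower bounds may also depend on the side of the cube. All proofs are in the Supplement.

**Theorem 3.1.** *Let $2\le N\le B$ and*
$$\varepsilon_{\rm seq}=\max\big\{N^{-1/2},\ N^{-3/(2D)},\ (BN^2)^{-1/(2D+2)}\big\}.$$

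1. *The sequential test has type I error at most $\alpha$, whether or not C1 holds.*
2. *Under C1, its power is at least $1-\beta$ whenever $W\ge\Lambda\varepsilon_{\rm seq}$.*
3. *Under C2, every level-$\alpha$ test based on a sequential design has power below $1-\beta$ at some alternative satisfying C1 and $W\ge c\,\varepsilon_{\rm seq}$.*

The first two terms are present even without measurement noise. The third gives the exchange rate between individuals and days. When it dominates, halving the number of individuals must be offset by four times as many measurements in total.

For a fixed design, let $H$ be the largest integer such that at least $H$ individuals, in the two groups together, have at least $H^{2/D}$ measurements each. Put $H_l=\min(H,l^{D/2})$.

**Theorem 3.2.** *For a fixed design with $B$ measurements, let*
$$\varepsilon_{\rm fix}^2=\sup_{l\ge1}\ \frac1l\min\Big\{1,\frac{l^{D/2}}{n(l)\sqrt{H_l}}\Big\},\tag{3.1}$$
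*where $l$ is real and the minimum is 1 if $n(l)=0$.*

1. *The fixed-design test has type I error at most $\alpha$, whether or not C1 holds.*
2. *Under C1, its power is at least $1-\beta$ whenever $W\ge\Lambda\varepsilon_{\rm fix}$.*
3. *Under C2, every level-$\alpha$ test for this design has power below $1-\beta$ at some alternative satisfying C1 and $W\ge c(\log3B)^{-4}\varepsilon_{\rm fix}$.*

The term $H_l$ shows how short records help. They cannot resolve a fine difference, but they locate crowded regions, where the edges between long records should receive little weight.

Both lower bounds hold even if $P_u$ is a known function of $\theta_u$, the same in both groups. Allowing arbitrary within-individual variability therefore costs at most logarithmic factors.

The *minimax separation* of a class of designs is the infimum of those $\varepsilon$ for which some design in the class admits a level-$\alpha$ test with power at least $1-\beta$ at all alternatives satisfying C1 and $W\ge\varepsilon$.

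**Corollary 3.3.** *Assume C2, and allow at most $N$ individuals and $B$ measurements. Up to constants and powers of $\log 3B$, the minimax separation is $\max\{N^{-1/2},N^{-3/(2D)},\varepsilon_0\}$, where*

1. *$\varepsilon_0=\max\{B^{-1/4},B^{-3/(2D+6)}\}$ for balanced designs;*
2. *$\varepsilon_0=\{B^2\min(N,B^{D/(D+2)})\}^{-1/(2D+4)}$ for fixed designs;*
3. *$\varepsilon_0=(BN^2)^{-1/(2D+2)}$ for sequential designs.*

Taking $N=B$ gives Table 1. For every $D$, the three exponents are strictly decreasing.

**Table 1.** The exponent $a$ for which $\varepsilon^{-a}$ measurements are necessary and sufficient, up to logarithms, to detect $W\ge\varepsilon$ under C1 and C2.

| Design | General $D$ | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|---|
| Balanced | $\max\{4,\ 2+2D/3\}$ | 4 | 4 | 4 |
| Fixed | $2(D+2)^2/(3D+4)$ | 18/7 | 16/5 | 50/13 |
| Sequential | $\max\{2,\ 2(D+1)/3\}$ | 2 | 2 | 8/3 |

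## 4. Comparisons of physical activity distributions

### 4.1 Comparison of habitual activity

Histograms with $D+1$ bins form a $D$-dimensional simplex. Conditions C1 and C2 then hold automatically with $A=(4D)^{D/2}$. The usual three activity categories correspond to $D=2$ in Table 1.

For densities on $[0,1]$, represented by quantile functions, $\theta_u$ is the Wasserstein barycenter of individual $u$'s daily densities. A rejection is evidence that the barycenters are distributed differently, even if one group fluctuates more from day to day. The power guarantee requires C1 for the barycenters, while the daily densities may vary in infinitely many directions.

### 4.2 Comparison of within-individual variability

Apply either test to the scalars $\|X_{u,2t-1}-X_{u,2t}\|^2/4\in[0,1]$. Their conditional mean is half the Fréchet variance of $P_u$. The null now states that this variance has the same distribution in both groups, and the barycenters are unrestricted. Condition C1 holds with $D=1$, so about $\varepsilon^{-2}$ sequential measurements suffice. Together with Section 4.1, this gives a test for each source of variation that remains valid when the other source differs.

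### 4.3 Comparison of the full distributions

Replace $X_{ut}$ by its feature vector for a continuous characteristic kernel bounded by one (Gretton et al., 2012). Then $\theta_u$ determines $P_u$, and $H_0$ states that the entire sequences of repeated measurements have the same distribution. Our results apply with C1 and $W$ understood in the feature space.

## 5. Discussion

Unequal numbers of repeated measurements are usually treated as a complication. Under our assumptions they are necessary for the best use of a measurement budget, and choosing them sequentially gives a further polynomial gain. A simple form of adaptation suffices, since our test observes one individual at a time and never recalls anyone.

The results concern rates. The logarithmic factors in the upper bounds are large, and we make no claim about performance with one or two weeks of data. Conditional independence excludes the serial correlation permitted by Zhang et al. (2021). Theorem 3.2 also excludes record lengths that depend on the individual's behavior. Removing these restrictions, finding the exact logarithmic factors, and determining the rates for a bounded number of stages are left open.

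## Supplement A. Proofs of theorems

### A.1 Three lemmas

Let $\theta_u^\circ\in\mathcal C$ be a fixed measurable function of $\theta_u$ with $\|\theta_u^\circ-\theta_u\|\le\zeta$. In the *ideal model*, the signs are independent given the projections and latent distributions, and the sign on day $t\equiv s\pmod k$ has mean $[\gamma_s(\theta_u^\circ)/k]$.

**Lemma A.1.** *For either test, the rejection probabilities in the true and ideal models differ by at most $B^2(2e^{-k^2/2}+\zeta)$.*

*Proof.* Given the projections and latent distributions, the true signs are also independent, with means $\mathbf E\{[\gamma_s(X_{ut})/k]\mid\gamma_s,P_u\}$. We have
$$\mathbf E\{\gamma_s(X_{ut})\mid\gamma_s,P_u\}=\gamma_s(\theta_u),$$
because this holds for the partial sums defining $\gamma_s$, and these converge in $L^2$.

For $\|x\|\le1$, truncation changes $\gamma_s(x)/k$ by at most $e^{-k^2/2}$ in $L^1$. Also $\mathbf E|\gamma_s(\theta_u-\theta_u^\circ)|\le\zeta$. The true and ideal conditional means therefore differ by at most $2e^{-k^2/2}+\zeta$ in $L^1$.

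Two signs can be coupled to disagree with probability half the difference of their means. Each test uses only the first $B$ days of the first $B$ individuals in each group. A union bound over these $2B^2$ signs finishes the proof. ∎

**Lemma A.2.** *Let $(Y_u,Z_u)$, $u\le m$, be i.i.d., with $Y_u\in\{-1,1\}$ and $Z_u$ in a countable set partitioned into blocks. Put $\mu(z)=\mathbf P(Z=z)$ and $\delta(z)=\mathbf E\{YI(Z=z)\}$. Let the pilot sample consist of $h$ independent draws from a distribution $\pi$ with $|\pi-\mu|\le|\delta|$ pointwise, independent of the pairs.*

1. *If $\delta\equiv0$, the edge-count test rejects with probability at most $\alpha_0$.*
2. *Let $E$ be a finite set with $\sum_{z\in E}|\delta(z)|\ge\tau>0$, and let*
$$K\ge\max\Big\{h+1,\ |E|+h\sum_{\text{blocks }b}\pi(b)|E\cap b|\Big\}.$$
*For each $\eta\in(0,1)$ there is a constant $C_\eta\geq 2$ such that the test rejects with probability at least $1-\eta$ if*
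$$m\ge\frac{C_\eta K}{\tau^2\sqrt{\alpha_0(h+1)}}.$$

*Proof.* If $\delta\equiv0$, the labels are independent fair signs given the $Z_u$ and the weights. Then $R$ has conditional mean zero and variance $V$, and Chebyshev's inequality gives part 1.

For part 2, first condition on the weights. Put $\Delta=\sum_zw\delta^2$, $v=\sum_zw^2\mu^2$ and $x=m\Delta/\sqrt v$. Then $\mathbf ER=\binom m2\Delta$ and $\mathbf EV=\binom m2v$. The variance formula for U-statistics gives
$$\mathbf{Var}(R)\le\binom m2v+m(m-1)(m-2)\sum_z\mu w^2\delta^2 .$$
The last sum is at most $\Delta\sqrt v$, since $\max_z\mu w\le\sqrt v$. Chebyshev's and Markov's inequalities bound the probability of not rejecting by
$$\mathbf P(R\le\mathbf ER/2)+\mathbf P\{V\ge\alpha_0(\mathbf ER)^2/4\}\le\frac{16}{x^2}+\frac{16}x+\frac{16}{\alpha_0x^2}.\tag{A.1}$$

Now consider the random weights. For a block with $\pi(b)>0$, the binomial formula gives $\mathbf Ew(b)\le1/\{(h+1)\pi(b)\}$. As $w\le1$,
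$$\mathbf E\sum_zw^2\pi^2\le\sum_b\pi(b)^2\,\mathbf Ew(b)\le\frac1{h+1},\qquad\mathbf E\sum_{z\in E}\frac1{w(z)}\le K.$$
With probability at least $1-\eta/2$, both sums are at most $y=4/\eta$ times these bounds. On that event, Cauchy–Schwarz gives $\Delta\ge\tau^2/(yK)$. Also $\mu^2\le2\pi^2+2\delta^2$ gives $v\le2y/(h+1)+2\Delta$. Using $K\ge h+1$ and $\tau\le1$, we obtain
$$\frac1{x^2}\le\frac{2y^3K^2}{m^2\tau^4(h+1)}+\frac{2yK}{m^2\tau^2}\le\frac{4y^3\alpha_0}{C_\eta^2}.$$
For large $C_\eta$, (A.1) is at most $\eta/2$. ∎

For the power calculations, assume C1 and take $\zeta=B^{-3}$. Let $\theta_u^\circ$ be a nearest point in a $\zeta$-net $\Theta^\circ\subset\Theta$ with at most $A(2B^3)^D$ points.

Given the projections and grids, let $p(z)$ and $q(z)$ be the ideal probabilities of the address $z$ in the two groups. Put $\mu=(p+q)/2$ and $\delta=(p-q)/2$. These agree with the quantities in Lemma A.2 when the group is chosen by a fair coin.

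**Lemma A.3.** *Assume C1 and put $\eta=\beta/5$. Suppose that $B$ exceeds a constant depending on $D,A,\alpha,\beta$. With probability at least $1-\eta$ over the projections and grids, there are finite sets $\mathcal T_j$ of level-$j$ addresses, $0\le j\le J$, closed under taking prefixes, with the following properties.*

*(a) $\mu(\mathcal T_j)\ge1-B^{-2}$.*

*(b) Let $d_j(b)$ count the elements of $\mathcal T_j$ with prefix $b$. For $0\le i\le j\le J$,*
$$\sum_{b\text{ of level }i}\mu(b)d_j(b)\le\Lambda2^{(j-i)D}.$$
*In particular, $|\mathcal T_j|\le\Lambda2^{jD}$.*

*(c) With $\tau_j=\sum_{z\in\mathcal T_j}|\delta(z)|$, we have $W\le\Lambda/B+\Lambda\sum_{j=1}^J2^{-j}\tau_j$.*

*Proof.* Put $\Phi(\theta)=(\gamma_s(\theta)/k)_{s\le k}$. The largest of $k$ independent absolute standard normals lies in $[1,k]$ except with probability at most $0.7^k+2ke^{-k^2/2}$. Since $k\ge\log^2B$, a union bound shows that, with probability tending to one, no truncation occurs on $\Theta^\circ$ and
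$$\|\theta-\theta'\|/k\le\|\Phi(\theta)-\Phi(\theta')\|_\infty\le\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta^\circ).$$
Fix such projections.

Call a level-$j$ address *compatible* with $\theta\in\Theta^\circ$ if, for every $i\le j$, its $i$th cell meets the closed sup-norm ball of radius $2^{-i}$ about $\Phi(\theta)$. Let $\mathcal T_j$ consist of the addresses compatible with some point of $\Theta^\circ$. Two points compatible with the same level-$i$ address are within distance $\kappa2^{-i}$, where $\kappa=k(kJ+2)$. This also holds for $i=0$, since $\mathcal C$ has diameter at most 2.

At level $i$, each coordinate is an average of $k4^i$ independent signs. By Hoeffding's inequality, for any fixed grids, an individual's address is incompatible with its own $\theta_u^\circ$ with probability at most $\eta_0=2kJe^{-k/2}$. This decreases faster than every power of $B$, which proves (a).

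For (b), let $U\subset\Theta^\circ$ have diameter at most $2^{-j}$. For $i\le j$, the balls of radius $2^{-i}$ about points of $\Phi(U)$ lie in a cube of side $3\cdot2^{-i}$. On average this cube meets $\{1+3/(kJ)\}^k\le e^{3/J}$ cells of the $i$th grid. The shifts are independent, so on average at most $e^3$ level-$j$ addresses are compatible with points of $U$. By C1, the corresponding bound for a set of diameter at most $x$, where $x\ge2^{-j}$, is $e^3A(x2^j)^D$.

If an individual's level-$i$ address $b$ is compatible with $\theta_u^\circ$, every element of $\mathcal T_j$ extending $b$ is compatible with a point within $\kappa2^{-i}$ of $\theta_u^\circ$. Otherwise we use $d_j(b)\le|\mathcal T_j|$. Averaging over the grids,
$$\mathbf E\sum_b\mu(b)d_j(b)\le e^3A\big\{(2\kappa2^{j-i})^D+\eta_02^{(j+1)D}\big\}\le\Lambda2^{(j-i)D}.$$
Markov's inequality and a union bound over $(i,j)$ give (b).

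For (c), choose a compatible point $\theta_z$ for each $z\in\bigcup_j\mathcal T_j$, including the empty address. Let $f$ be 1-Lipschitz. For $z\in\mathcal T_j$ with $j\ge1$ and parent $z^-$, put $F(z)=f(\theta_z)-f(\theta_{z^-})$, so that $|F(z)|\le\kappa2^{1-j}$. Put $F=0$ at other addresses. For an individual with successive addresses $z_1,\dots,z_J$, the sum in
$$f(\theta_u^\circ)-f(\theta_\emptyset)-\sum_{j=1}^JF(z_j)$$
telescopes. The absolute value of the expression is always at most 2, and is at most $\kappa2^{-J}$ if $z_J$ is compatible with $\theta_u^\circ$. Taking expectations in the two groups gives
$$W\le2\zeta+2\kappa2^{-J}+4\eta_0+4\kappa\sum_{j=1}^J2^{-j}\tau_j.\qquad∎$$

**Common setup for the power proofs.** Let $\varepsilon$ be $\varepsilon_{\rm seq}$ or $\varepsilon_{\rm fix}$. In both cases $\varepsilon\ge B^{-1/2}$. Since $W\le2$, the power claims are vacuous for bounded $B$ once the constant in $\Lambda$ is large. We therefore take $B$ large.

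Lemma A.1 lets us use the ideal model at a cost of $O(1/B)$ in probability. We condition on the event of Lemma A.3. Given any factor $\lambda\ge1$ of the form $C(\log3B)^C$, part (c) shows that if $W/\varepsilon$ exceeds a large enough factor of this form, then
$$\tau:=\tau_j\ge\lambda\varepsilon2^j\quad\text{for some }1\le j\le J.\tag{A.2}$$
We choose $\lambda$ last. The factors $\Lambda$ below do not depend on it.

### A.2 Proof of Theorem 3.1

**Type I error.** Take $\zeta=0$. Under $H_0$, the ideal addresses have the same distribution in both groups, given the projections and grids. Given also the anchor, the retained pairs in an unhalted round are i.i.d. with $\delta\equiv0$.

By Lemma A.2 and a union bound, the ideal rejection probability is at most $\alpha/2$. Halting can only remove rejections. Lemma A.1 adds at most $2B^2e^{-k^2/2}\le\alpha/2$.

**Power.** Take $j$ from (A.2). Since $\tau\le1$, we have $2^j\le1/\varepsilon$. Let $i$ be the smallest integer in $[0,j]$ for which
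$$K_0:=2^{(j-i)D}\quad\text{satisfies}\quad K_0^{2/3}\le B\varepsilon^2.\tag{A.3}$$
It exists because $B\varepsilon^2\ge B/N\ge1$. We find a component with these $i,j$ that rejects if it is not halted, and then bound its cost.

*Step 1: informative anchors.* For a level-$i$ address $b$ with $\mu(b)>0$, put
$$\tau(b)=\frac1{\mu(b)}\sum_{z\in\mathcal T_j,\ z\text{ extends }b}|\delta(z)|\in[0,1].$$
Then $\sum_b\mu(b)\tau(b)=\tau$. Summing over powers of two $t\in(\tau/4,1]$ gives
$$\tau/2\le\sum_t2t\,\mu\{b:\tau(b)\ge t\}.$$
There are $O(\log B)$ terms. Hence for one such $t$, the mass $\rho=\mu\{b:\tau(b)\ge t\}$ satisfies $\rho t\ge\tau/\Lambda$.

By Lemma A.3(b) and Markov's inequality, the addresses with both $\tau(b)\ge t$ and $d_j(b)\le\Lambda K_0/\rho$ have mass at least $\rho/2$. Call them informative.

*Step 2: rejection.* Choose $r,h,m$ by rounding
$$\frac{2\log(1/\eta)}\rho,\qquad\frac{K_0^{2/3}}\rho,\qquad\frac{\Lambda K_0^{2/3}}{\rho t^2}$$
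up to powers of two. With probability at least $1-\eta$, some round has an informative anchor $b$.

In that round the retained pairs are i.i.d., with $\mu$ and $\delta$ restricted to extensions of $b$ and divided by $\mu(b)$. Apply Lemma A.2 with singleton blocks, with $E$ the extensions of $b$ in $\mathcal T_j$, and with
$$K=d_j(b)+h+1\le\Lambda K_0/\rho .$$
The level of the round is $\alpha_0=\alpha/(2I_1r)\ge\rho/\Lambda$, so $\alpha_0(h+1)\ge K_0^{2/3}/\Lambda$. The sample size required by the lemma is thus at most $\Lambda K_0^{2/3}/(\rho t^2)$, which our $m$ supplies. The round rejects with probability at least $1-\eta$.

The total number of retained individuals satisfies
$$S=r(m+h)\le\frac{\Lambda K_0^{2/3}}{(\rho t)^2}\le\frac{\Lambda K_0^{2/3}}{\lambda^24^j\varepsilon^2}.\tag{A.4}$$
By (A.3), $S\le B$ for large $\lambda$. Hence $(i,j,m,h,r)$ is one of the components.

*Step 3: the cost of screening.* Given the anchor $b$, a round draws $(m+h)/\mu(b)$ candidates on average. Write $b|_s$ for the level-$s$ prefix of $b$. A candidate is read to level $s\le i$ only if it matches $b|_{s-1}$. Its expected number of measurements is therefore at most
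$$l_j\mu(b)+\sum_{s=1}^il_s\,\mu(b|_{s-1}).$$

Apply Wald's identity and average over $b$. The probability $\mu(b)$ of selecting the anchor cancels the factor $1/\mu(b)$. Thus, counting only anchors in $\mathcal T_i$, the expected number of candidates in a round is at most $(m+h)|\mathcal T_i|$. The expected number of their measurements is at most $m+h$ times
$$l_j+\sum_{s=1}^il_s\sum_{b'\text{ of level }s-1}\mu(b')d_i(b')\le\Lambda\Big(4^j+\sum_{s=1}^i4^s2^{(i-s)D}\Big)\le\Lambda(4^j+2^{iD}).$$

Each anchor costs one individual and at most $l_j$ measurements. All $r$ anchors lie in $\mathcal T_i$ except with probability $rB^{-2}\le1/B$. By Markov's inequality, with probability at least $1-\eta-1/B$ the unhalted component uses at most
$$\Lambda S2^{iD}\ \text{ individuals and }\ \Lambda S(4^j+2^{iD})\ \text{ measurements.}\tag{A.5}$$

*Step 4: the budget.* By (A.3) and (A.4), $S4^j\le\Lambda\lambda^{-2}B$. Also $S2^{iD}\le\Lambda\lambda^{-2}U$, where
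$$U=2^{j(D-2)}K_0^{-1/3}\varepsilon^{-2}.$$
We claim that $U\le2^{D/3}N$.

- If $D\le2$, then $U\le\varepsilon^{-2}\le N$.
- If $i=0$, then $U=2^{j(2D/3-2)}\varepsilon^{-2}\le\max(\varepsilon^{-2},\varepsilon^{-2D/3})\le N$.
- If $D>2$ and $i>0$, minimality of $i$ gives $(2^DK_0)^{2/3}>B\varepsilon^2$. Hence $U\le2^{D/3}\varepsilon^{-D-1}B^{-1/2}\le2^{D/3}N$.

Since $N\le B$, a large enough $\lambda$ makes the bounds in (A.5) at most $N/I_1$ and $B/I_1$. The total failure probability is at most $4\eta+O(1/B)\le\beta$.

**Lower bound.** Identify the cube in C2 with $[0,1]^D$, which changes distances by a constant factor. We use the submodel in which $\theta_u\in[1/4,3/4]^D$ and the coordinates of $X_{ut}$ are independent Bernoulli variables with mean vector $\theta_u$. Condition C1 holds throughout this submodel.

By Le Cam's method, it suffices to construct null and alternative priors with two properties. The observations must have small total variation distance, and the claimed separation must hold with alternative prior probability close to one. Both tolerances depend only on $1-\alpha-\beta$. By Pinsker's inequality, we may bound the Kullback–Leibler divergence (KL) instead of total variation.

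For the term $N^{-1/2}$, give two fixed points mass $1/2$ each. Under the alternative, change the group 1 masses to $1/2\pm cN^{-1/2}$. Even if $N$ means from each group are revealed, the KL is $O(c^2)$.

For the other two terms we hide light cells among heavy ones, as in discrete testing (Valiant, 2011; Diakonikolas and Kane, 2016). Divide $[1/4,3/4]^D$ into $Q^D$ equal cubic cells. In each cell $z$, place two points at its center $\pm e_1/(8Q)$, where $e_1$ is the first unit vector. The choice between them is the individual's *side*. Distinct points are at least $1/(4Q)$ apart.

Put $\rho=C_1NQ^{-D}$ for a large constant $C_1$. We will ensure that $\rho\le1/30$. Independently, each cell is *heavy*, with weight $\omega_z=1$, with probability $\rho$. Otherwise it is *light*, with weight $\omega_z=\rho$. In both groups, cell probabilities are proportional to these weights.

Under the null, all sides are independent and fair. Under the alternative, each light cell receives an independent fair side, which is shared by all its group 1 individuals. All other sides remain independent and fair.

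By Chebyshev's inequality, there are at most $2\rho Q^D$ heavy cells except with probability $1/C_1$. The light cells then have total probability at least $1/5$, so $W\ge c/Q$ under the alternative.

Generate a pool for each group by placing an independent Poisson$(\omega_z)$ number of individuals in each cell and ordering the pool at random. Given the weights and the pool size, the cells in this list are i.i.d. with the required distribution. Each pool size has conditional mean at least $C_1N$, so both are at least $N$ except with probability $O(1/C_1)$. Up to this error, the procedure can be run on the pools. Reveal both pools and every individual's cell at the outset. This information has the same distribution under both priors.

Given it, the side vectors of different cells are independent under both priors, and uniform under the null. Suppose that cell $z$ contains $y$ individuals, $y_1$ of them from group 1. Its posterior probability $\pi_z$ of being light satisfies
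$$\pi_z\le\frac{(1-\rho)\rho^ye^{-2\rho}}{\rho e^{-2}}\le e^2\rho^{y-1}.$$
The likelihood ratio $\ell_z$ of its side vector is 1 if $y_1\le1$. Otherwise
$$\ell_z=1-\pi_z+\pi_z2^{y_1-1}I(\text{the group 1 sides agree}).$$
In all cases,
$$|\ell_z-1|\le e^2(2\rho)^{y-1}I(y\ge2)\le15\rho\, I(y\ge2).\tag{A.6}$$

We derive two bounds from (A.6). First, reveal all sides. The KL is at most the expected sum of the cellwise $\chi^2$ divergences. Since $\mathbf P(y\ge2)\le\mathbf Ey/2\le2\rho$, it is at most $450\rho^3Q^D=450C_1\rho^2N$.

Second, follow the procedure one measurement at a time, conditioning on its internal randomization. The likelihood of any history, as a function of the sides, factorizes over individuals and is the same under both priors. The alternative posterior of the sides in cell $z$ is therefore the null posterior reweighted by $\ell_z$ and normalized. By (A.6), the two posterior probabilities for the side of the next individual to be measured differ by $O(\rho)$, whatever the history.

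Only the first coordinate of the next measurement depends on that side. Its two predictive distributions are Bernoulli, with means in $[1/4,3/4]$ that differ by $O(\rho/Q)$. The chain rule bounds the total KL by $O(B\rho^2/Q^2)$.

Combining the bounds,
$$\mathrm{KL}\le CN^2Q^{-2D}\min(N,BQ^{-2}).$$
Suppose that $\varepsilon=\varepsilon_{\rm seq}$ equals its second or third term, and take $Q=\lceil C_2/\varepsilon\rceil$. Then either $N^3\varepsilon^{2D}=1$, or $BN^2\varepsilon^{2D+2}=1$ with $B\varepsilon^2\ge1$. In both cases $N\varepsilon^D\le1$. Hence $\rho\le C_1C_2^{-D}$ and $\mathrm{KL}\le CC_2^{-2D}$. Choose $C_1$ and then $C_2$ large. Since $1/Q\ge\varepsilon/(C_2+1)$, the proof is complete. ∎

### A.3 Proof of Theorem 3.2

**Type I error.** In the ideal model, the pairs in each component are i.i.d. and independent of its pilot sample. The argument for Theorem 3.1 applies unchanged.

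**Power.** Take $j$ from (A.2) and put $l=l_j$. By (3.1),
$$1\ge\tau^2\ge\frac{\lambda^2}{k^2}\min\Big\{1,\frac{l^{D/2}}{n(l)\sqrt{H_l}}\Big\}.$$
For $\lambda\ge2k$, the minimum must be its second entry, and $n(l)\ge4$. Consequently
$$m\ge\frac{n(l)}3\ge\frac{\lambda^22^{jD}}{3k^2\tau^2\sqrt{H_l}}.\tag{A.7}$$

We next find an available pilot sample with $h\le2^{iD}$ and $h+1\ge H_l/\Lambda$. At least $H_l$ individuals have at least $l^*=H_l^{2/D}\le l$ measurements. If $l^*<l_1$, take $i=1$ and $h=0$.

Otherwise, take the largest $i$ with $l_i\le l^*$. Then $i\le j$ and $2^{iD}\ge H_l/\Lambda$. One group $g$ has $n_g(l_i)\ge H_l/2$, and at most half of these individuals were set aside. The largest permitted $h\le\min(2^{iD},H_l/4)$ has the required properties.

Apply Lemma A.2 with $E=\mathcal T_j$ and with $\pi$ equal to $p$ or $q$. Since $\pi\le2\mu$, Lemma A.3(b) permits $K=\Lambda2^{jD}$. For large $\lambda$, (A.7) gives the required sample size. The failure probability is at most $2\eta+O(1/B)\le\beta$.

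**Lower bound.** We again use the Bernoulli submodel. Fix $l\ge1$ and label the groups so that $n_1(l)=n(l)=:n$. Choose an integer $L\ge2$ with $L=O(\log3B)$ such that $B\sqrt{2/L!}$ is a sufficiently small constant.

*Step 1: matching moments.* Consider two distributions of $\theta$ that are supported within sup-norm distance $r$ of $x\in[1/4,3/4]^D$ and have equal moments of total degree below $L$. We claim that the induced distributions of $d$ measurements satisfy
$$\mathrm{TV}\le\sqrt{2/L!}\qquad\text{if }6Ddr^2\le1.\tag{A.8}$$
This is the usual orthogonal expansion; see Kania, Wasserman and Balakrishnan (2025) for the scalar case. The likelihood ratio of $\theta$ to $x$ is
$$\prod_{t\le d}\prod_{a\le D}\{1+(\theta_a-x_a)\psi_{ta}\},\qquad\psi_{ta}=\frac{X_{ta}-x_a}{x_a(1-x_a)}.$$
Under $x$, the $\psi_{ta}$ are independent and centered, with variance at most 6. The difference of the two averaged likelihood ratios has squared $L^2$ norm at most
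$$\sum_{s\ge L}\binom{Dd}s6^s(2r^s)^2\le4\sum_{s\ge L}\frac1{s!}\le\frac8{L!},$$
which gives (A.8).

As in Kong and Valiant (2017), we match moments using the Chebyshev polynomial $T_L$. For $|t|\le1/2$, let $U_t$ be uniform on the $L$ roots of $T_L(x)=t$. These are distinct and lie in $(-1,1)$. By Newton's identities, the moments of $U_t$ of order below $L$ do not depend on $t$.

Since $|T_L'|\le L^2$ on $[-1,1]$, roots for $t$ and $t'$ are at least $|t-t'|/L^2$ apart. Distinct roots for the same $t$ are at least $1/L^2$ apart, because $|T_L|$ reaches 1 between them.

*Step 2: two scales.* Put
$$l'=\min\{l,(H+1)^{2/D}\},\quad Q=\lceil\sqrt{Dl'}\rceil,\quad Q'=\lceil\sqrt{l/l'}\rceil,\quad r_1=\frac1{16Q},\quad r_2=\frac{r_1}{8Q'L^2}.$$
Divide $[1/4,3/4]^D$ into $G=Q^D$ equal cubic blocks with centers $x_b$. Each block has $M=Q'^D$ *types* $z\in\{0,\dots,Q'-1\}^D$. For a side $s=\pm1$, let $\nu_{bzs}$ be the distribution of
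$$x_b+r_1\big(U_{z_1/(2Q')},\dots,U_{z_D/(2Q')}\big)+r_2U_{s/2}\,e_1,$$
with all $D+1$ variables independent.

The points formed by the first two terms are at least $4r_2$ apart. Hence the supports of distinct $\nu_{bzs}$ are at least $r_2/L^2\ge cL^{-4}l^{-1/2}$ apart.

For an individual with fewer than $l'$ measurements, changing $(z,s)$ changes the distribution of the data by at most $\sqrt{2/L!}$. This follows from (A.8) with $r=2r_1$. For an individual with fewer than $l$ measurements, the same is true of changing $s$. Here we condition on the first two terms and use $r=r_2$.

Up to total variation error $B\sqrt{2/L!}$, the data can therefore be simulated from a reduced experiment. It reveals $b$ for everyone, $z$ for those with at least $l'$ measurements, and $s$ for those with at least $l$.

*Step 3: priors.* Independently for each block, draw type probabilities $\omega_b$ from the Dirichlet distribution with all $M$ parameters equal to $1/M$. Also draw independent fair signs $\sigma_{bz}$.

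Each individual chooses a uniform block $b$ and is declared heavy or light by a fair coin. A heavy individual draws its type from $\omega_b$, and a light one draws it uniformly. Sides are fair, except that under the alternative a light individual in group 1 has $\mathbf Es=\tau\sigma_{bz}$, where $\tau\in(0,1]$ is chosen below. Finally, $\theta_u$ is drawn from $\nu_{bzs}$.

Under the null, $\Pi_1=\Pi_2$. Under the alternative, the two distributions of $(b,z,s)$ have total variation distance $\tau/4$, so
$$W\ge c\,\tau L^{-4}l^{-1/2}.\tag{A.9}$$

*Step 4: divergence.* We show that the reduced experiment satisfies
$$\mathrm{KL}\le Cn^2\tau^4H_l/l^D.\tag{A.10}$$

If $l'=l$, then $M=1$, $G\ge l^{D/2}$ and $H_l\ge l^{D/2}/2$. With $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2=\mathbf E\Big(1+\frac{\tau^2}{4G}\sum_b\sigma_b\sigma_b'\Big)^n\le\exp\Big(\frac{n^2\tau^4}{32G}\Big).$$
Now $\mathrm{KL}\le\log(1+\chi^2)$ gives (A.10).

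If $l'<l$, then $H_l=H$. By the definition of $H$, at most $H<G$ individuals have their types revealed. Condition on the revealed blocks and types, whose distribution is the same under both priors. Sides in different blocks are then independent, and those in group 2 are uninformative.

Suppose that a block has $y$ revealed types and $y_1$ revealed group 1 sides. Consider two of its individuals with the same revealed type, and condition on which of the others are heavy. The likelihood of their two types is $M^{-2}$ if both are light. By the Dirichlet predictive formula it is at least $1/(My^2)$ if both are heavy. Hence the posterior probability that both are light is at most $y^2/M$.

For a nonempty subset $E$ of the $y_1$ individuals, the alternative expectation of $\prod_{u\in E}s_u$ vanishes unless every type occurs an even number of times in $E$. In that case it equals $\tau^{|E|}$ times the posterior probability that all of $E$ is light. It is therefore at most $\tau^2y^2/M$. Parseval's identity bounds the $\chi^2$ divergence of the block by
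$$\binom{y_1}2\,2^y\,\frac{\tau^4y^4}{M^2}.$$

A specified pair lies in the block with probability $G^{-2}$. Given this, $y-2$ is binomial with mean at most 1. Thus $\mathbf E\{\binom{y_1}22^yy^4\}\le Cn^2/G^2$. Summing over blocks gives $\mathrm{KL}\le Cn^2\tau^4/(GM^2)$. Since $GM\ge l^{D/2}$ and $G\le CH$, (A.10) follows.

Take $\tau^2=c\min\{1,l^{D/2}/(n\sqrt{H_l})\}$ with $c$ small. Choose $l$ attaining at least half the supremum in (3.1). Then (A.9) and (A.10) prove the lower bound. ∎

### A.4 Proof of Corollary 3.3

Part 3 is Theorem 3.1. For the other parts we optimize (3.1). Define
$$\varphi_N(l)=\frac{l^{D/2-1}}{N\sqrt{\min(N,l^{D/2})}}=\max\Big\{\frac{l^{D/4-1}}N,\ \frac{l^{D/2-1}}{N^{3/2}}\Big\}.$$
On $[1,N^{3/D}]$ this function is largest at an endpoint, and its endpoint values are $N^{-1}$ and $N^{-3/D}$. Therefore
$$\sup_{l\ge1}\min\{1/l,\varphi_N(l)\}=\max(N^{-1},N^{-3/D}).\tag{A.11}$$

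**Balanced designs.** Suppose that each group has $n$ individuals with $d$ measurements each. For $l\le d$, we have $n(l)=n$, and $H_l$ is within a factor 2 of $\min(n,l^{D/2})$. For $l>d$, we have $n(l)=0$. By (A.11), $\varepsilon_{\rm fix}^2$ is of order $\max(d^{-1},n^{-1},n^{-3/D})$. Minimizing subject to $2n\le N$ and $2nd\le B$ gives part 1.

**Fixed designs.** Put $\bar H=\min(N,B^{D/(D+2)})$ and $\bar l=(B^2\bar H)^{1/(D+2)}$. Every design has $n(l)\le\min(N,B/l)$ and $H\le\bar H$. Evaluating (3.1) at $l=1$, $N^{3/D}$ and $\bar l$ gives
$$\varepsilon_{\rm fix}^2\ge\max(N^{-1},N^{-3/D},1/\bar l).$$

For the converse we may assume $N\ge2J+2$, since otherwise $N^{-1/2}\ge1/\Lambda$. We use a geometric allocation, as in multilevel Monte Carlo (Giles, 2008). For $s=0,\dots,J$, give $2^s$ measurements to each of
$$\big\lfloor\min(N,B2^{-s})/(2J+2)\big\rfloor$$
individuals per group. This respects both budgets, and $n(l)+1\ge\min(N,B/l)/(4J+4)$ for all $l\ge1$. Taking $l=\bar H^{2/D}$ shows that $H\ge\bar H/\Lambda$.

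Replacing $n(l)$ by $n(l)+1$ changes (3.1) by at most a factor 2. Up to a factor $\Lambda$, it remains to bound
$$\min\Big\{\frac1l,\ \frac{l^{D/2-1}}{\min(N,B/l)\sqrt{\min(\bar H,l^{D/2})}}\Big\}.$$
If $l<B/N$, then $\min(\bar H,l^{D/2})=\min(N,l^{D/2})$, and (A.11) applies. If $l\ge B/N$, the second entry is $l^{D/2}/\{B\sqrt{\min(\bar H,l^{D/2})}\}$. This expression increases with $l$ and equals $1/\bar l$ at $\bar l$, because $\bar l^{D/2}\ge\bar H$. The minimum is then at most $1/\bar l$, which proves part 2. ∎
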